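# Slack Lifting: Minimax-Optimal Planning in Linear MDPs at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many simulator calls are needed to plan in a discounted linear Markov decision process. With $d$ features and effective horizon $H=1/(1-\gamma)$, our algorithm finds an $\varepsilon$-optimal stationary deterministic policy from $\tilde O(d^2H^3/\varepsilon^2)$ samples, for every $\varepsilon\in(0,H]$. This rate was previously known only for $\varepsilon\le 1/H$, with a non-stationary policy and an experimental design computed over the whole state space. For a given initial state, our algorithm needs only local access to the simulator, and its running time does not depend on the number of states. If the optimal value function has span at most $B$, we show that the minimax rate with a generative model is $\tilde\Theta(d^2BH^2/\varepsilon^2)$. For average reward and bias span at most $B$, it is $\tilde\Theta(d^2B/\varepsilon^2)$.

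**Keywords:** linear Markov decision processes, generative model, local planning, sample complexity, average reward.

## 1. Introduction

When a control problem has too many states to enumerate, a planner must generalize from a small number of simulated transitions. The linear Markov decision process (MDP) is a basic model of this situation (Yang and Wang, 2019; Jin et al., 2020). In it, the expectation of any function of the next state is linear in $d$ known features of the current state and action.

The number of samples needed to find an $\varepsilon$-optimal policy in this model is only partly understood. Values lie in $[0,H]$, so the question is meaningful for all $\varepsilon\le H$. Weisz et al. (2022) proved a lower bound of order $d^2H^3/\varepsilon^2$. The best upper bounds we know of are

$$
\tilde O\Big(\frac{d^2H^4}{\varepsilon^2}\Big)\quad\text{in general},\qquad\qquad \tilde O\Big(\frac{d^2H^3}{\varepsilon^2}\Big)\quad\text{if }\varepsilon\le \frac1H,
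$$

due to Taupin et al. (2023) and Kitamura et al. (2023), respectively. The second bound takes effect only after about $d^2H^5$ samples, and for $\varepsilon\ge H^{-1/2}$ a full factor $H$ is missing.

For tabular MDPs, such a gap was closed by solving a single empirical model (Li et al., 2020). With features, variance-sensitive estimation chooses its sampling locations according to the function being backed up. That function changes during planning, and drawing a full data set at each of $H$ iterations loses the factor we want to save.

In this paper we close the gap with a method called *slack lifting*. It raises a value function in small steps and re-estimates the effect of these steps along a binary tree. A block of $u$ steps costs only $\tilde O(d^2u)$ samples, so each block can have its own design. The resulting errors can be large at individual states, but they are absorbed by a small potential function. The designs can also be built on demand, which removes any need to scan the state space.

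Section 2 fixes the notation. Section 3 develops the method for an abstract estimator, and Section 4 implements the estimator and states the main theorem. Section 5 gives the matching lower bound. Sections 6 and 7 cover earlier work and remaining questions. All proofs are in the appendices.

## 2. Preliminaries

We write $t_+=\max(t,0)$, $[t]_a^b$ for the projection of $t$ onto $[a,b]$, and $\operatorname{sp}(f)=\max f-\min f$. Operations on functions are pointwise. The notation $\tilde O$ hides polylogarithmic factors in $d,H,B,R,1/\varepsilon,1/\delta$. It hides no dependence on the numbers of states or actions.

### 2.1 Linear Markov Decision Processes

Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions, and let $\mathcal Z=\mathcal X\times\mathcal A$. The MDP has reward $r:\mathcal Z\to[0,1]$, transition kernel $P$ and discount factor $\gamma\in[0,1)$. The value of a policy $\pi$ is $V^\pi$, and the optimal value is $V^*$. For $f:\mathcal X\to\mathbb R$, put $Pf(z)=\sum_yP(y|z)f(y)$.

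**Assumption 1 (Linear transitions).** There is a feature map $\phi:\mathcal Z\to\mathbb R^d$ with $\|\phi\|_2\le1$, and a known $R\ge1$, such that every $f:\mathcal X\to[0,1]$ satisfies $Pf=\phi^\top w_f$ for some $\|w_f\|_2\le R$.

A query at $z$ returns an independent sample from $P(\cdot|z)$. With a *generative model*, the planner may query any pair. With *local access*, it may query $(x,a)$ only if $x$ is a given initial state $x_0$ or was returned by an earlier query. It can read $\phi$ and $r$ wherever it may query.

The planner is also given a number $B\in[1,H]$ with $\operatorname{sp}(V^*)\le B$. The choice $B=H$ is always valid.

### 2.2 The Drift Operator

We regard a function on $\mathcal X$ also as a function on $\mathcal Z$, and define

$$Df=\gamma Pf-f,\qquad \operatorname{Var}f=P(f^2)-(Pf)^2 .$$

The operator $D$ is linear, and $Dc=-c/H$ for a constant $c$. Moreover,

$$f\le g\ \text{ and }\ f(x)=g(x)\quad\Longrightarrow\quad Df(x,\cdot)\le Dg(x,\cdot). \tag{1}$$

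Since $D(f^2)-2f\,Df=\gamma P(f^2)-(\gamma Pf)^2+(Df)^2$, we have

$$\gamma^2\operatorname{Var}f\le D(f^2)-2f\,Df. \tag{2}$$

We also use two standard facts. First, composing $f$ with an $\ell$-Lipschitz map multiplies its variance by at most $\ell^2$. Second, suppose that

$$r+DU\le0\ \text{ on }\mathcal Z,\qquad (r+DV)(x,\pi(x))\ge0\ \text{ for all }x,\qquad U-V\le\Delta. \tag{3}$$

Then $V\le V^\pi\le V^*\le U$, so $\pi$ is $\Delta$-optimal. We call $(U,V,\pi)$ a *bracket of width $\Delta$*.

## 3. Slack Lifting

In this section the kernel is accessed only through the following estimator.

**Definition 1.** A call $\mathrm{Est}(f,u,\kappa)$ takes $f:\mathcal X\to[0,u]$ and returns $q^-,q^+:\mathcal Z\to\mathbb R$. Its *weight* is $u/\kappa^2$. It is *accurate* if

$$q^-\le\gamma Pf\le q^+,\qquad q^+-q^-\le\frac{\kappa}{2u}\,\gamma^2\operatorname{Var}f+\kappa. \tag{4}$$

Section 4 implements a call with $\tilde O(d^2)$ samples per unit of weight.

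### 3.1 From Bellman Inequalities to a Recursion

The *slack* of the upper function $U$ is $s=-r-DU\ge0$. Adding $W$ to $U$ changes the slack to $s-DW$. If the slack becomes uniformly positive, we can then lower $U$ by a constant.

Suppose first that $s$ is known. In suitable units, we repeatedly raise by $1$ every state that has an action with slack below $2$. A raised state loses no slack, and any other state keeps slack at least $1$. Each raise is witnessed by an action of small slack, so it can also be credited to the lower function. After $O(H)$ steps the bracket has shrunk by a constant factor.

When $s$ is unknown, we run the first half of these steps, estimate the new slack conservatively, and run the second half. Each half is treated in the same way. By (2) and (4), the estimation error is at most a small fraction of the slack, plus a small constant, plus the drift of a small potential $\Psi$. Adding $\Psi$ to the lower function cancels the last term.

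At the end of each block, we replace the accumulated functions by one estimated backup. Every function then has a short description, which is needed for local access.

The parameters are

$$J=\lceil\log_2 8H\rceil,\qquad \kappa=\frac1{100J},$$

$$u_j=(2-\kappa)^j,\qquad \tau_j=1-2j\kappa,\qquad \theta_j=3+12j\kappa,\qquad e_j=j\kappa2^{j-1}.$$

**Algorithm 1: $\mathrm{Lift}_j(s)$, for $s:\mathcal Z\to[0,\infty)$.**

$\mathrm{Lift}_0(s)$ returns $W=L=\mathbf 1\{\min_as(\cdot,a)<2\}$ and $\pi(x)\in\arg\min_as(x,a)$.

$\mathrm{Lift}_{j+1}(s)$ proceeds as follows, with $u=u_j$.

1. $(W_1,L_1,\pi_1):=\mathrm{Lift}_j(s)$.
2. $q_1^\pm:=\mathrm{Est}(W_1,u,\kappa)$ and $\hat s:=(s+W_1-q_1^+)_+$.
3. $(W_2,L_2,\pi_2):=\mathrm{Lift}_j(\hat s)$.
4. Set $F:=W_1+W_2$, $\Psi:=\kappa W_1^2/(2u)$, and
$$G':=W_1+\frac{L_2+\Psi}{1-\kappa}-e_j-\kappa u,\qquad G:=\max(L_1,G').$$
5. Set $\tilde F:=F-\kappa F^2/(4u)$ and $\tilde G:=G+\kappa G^2/(8u)$.
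6. $q_2^\pm:=\mathrm{Est}(\tilde F,2u,\kappa)$ and $q_3^\pm:=\mathrm{Est}(\tilde G,8u,\kappa)$.
7. Return
$$W:=\big[\max_a(\tau_{j+1}-s+q_2^+)\big]_0^{u_{j+1}},\qquad L:=\big[\max_a(\theta_{j+1}-s+q_3^-)\big]_0^{2u_{j+1}},$$
and the policy $\pi$ that attains the second maximum.

Ties are broken by a fixed rule.

**Algorithm 2: Slack lifting.**

Start with $U=H$, $V=0$, $\Delta=H$ and a constant policy $\pi$. Repeat the following phase $K=\max\{1,\lceil\log_{6/5}(H/\varepsilon)\rceil\}$ times.

1. Set $\omega:=\Delta/(5H)$, $\kappa':=\Delta/(400H)$, $b:=2(B+\Delta)$ and $c:=U(x_0)-B-\Delta$.
2. $f:=[U-c]_0^b$, $\ q^\pm:=\mathrm{Est}(f,b,\kappa')$ and $\hat s:=(U-r-\gamma c-q^+)_+$.
3. $(W,L,\pi'):=\mathrm{Lift}_J(\hat s/\omega)$.
4. Set $\Psi:=\kappa'f^2/(2b)$ and $V':=U-1.01\Delta+(\omega L+\Psi)/(1-\kappa')$.
5. At each state where $V'>V$, replace $(V,\pi)$ by $(V',\pi')$.
6. Set $U:=U+\omega W-0.196\Delta$, and then $\Delta:=5\Delta/6$.

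### 3.2 Performance Guarantee

The recursion returns an upper and a lower function that are close to each other.

**Proposition 1.** Let $j\le J$, $s\ge0$ and $(W,L,\pi)=\mathrm{Lift}_j(s)$. Then $0\le W\le u_j$, $0\le L\le2u_j$, and the input of every call lies in its stated range. If all calls are accurate, then:

1. $(s-DW)(x,a)\ge\tau_j$ for all $a$, whenever $W(x)<u_j$;
2. $(s-DL)(x,\pi(x))\le\theta_j$, whenever $L(x)>0$;
3. $W-L\le e_j$.

The proof is in Appendix A.

We say that a function *reads* a set of calls if its value at any state $x$ is computed from $r(x,\cdot)$, the answers $q^\pm(x,\cdot)$ of those calls, and the scalars $c$ of the current and earlier phases. The sequence of calls, their parameters $(u,\kappa)$, and the sets of calls that their inputs read are all fixed in advance.

**Theorem 2.** Let $\varepsilon\in(0,H]$. Algorithm 2 makes $O(HK)$ calls, of total weight

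$$O\big((B+\varepsilon)H^2/\varepsilon^2+HJ^3K\big).$$

The input of each call reads at most $\nu=3(J+K)$ calls, all of them earlier. The final policy also reads at most $\nu$ calls. If all calls are accurate, then $V^\pi\ge V^*-\varepsilon$.

The proof is in Appendix B.

## 4. Slack Lifting with Linear Function Approximation

We now implement the estimator. The functions in Algorithm 2 are never tabulated. Each is evaluated at a state only when that value is needed.

### 4.1 Variance-Weighted Regression on Demand

For a call $\mathrm{Est}(f,u,\kappa)$, put

$$g=f/u,\qquad \alpha=\frac{\kappa}{6\sqrt u},\qquad \lambda=\frac{\alpha^2}{4R^2}.$$

Let $\alpha_*$ be the smallest $\alpha$ over all calls, and let $n_c$ be the number of calls. Define

$$T=\lceil\log_2\log_2(1/\alpha_*)\rceil,\qquad M=\lceil2d\log_2(8R^2/\alpha_*^4)\rceil,$$

$$\iota=\log\frac{4n_c(\nu+1)(T+1)M}{\delta},\qquad N=\Big\lceil\frac{100M\iota}{\alpha^2}\Big\rceil .$$

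The call keeps $T+1$ lists, initially empty, one for each round $t=0,\dots,T$. Each round refines an upper bound $\sigma_t$ on the standard deviation of $g$.

Entry $l$ of list $t$ holds a pair $z_l$, the vector $\psi_l=\phi(z_l)/\sigma_t(z_l)$, and estimates $y_l^{(1)},y_l^{(2)}$ of $Pg(z_l)$ and $P(g^2)(z_l)$. The first $i\geq 0$ entries *cover* a vector $\psi$ if

$$\psi^\top\Lambda_i^{-1}\psi\le1,\qquad\text{where }\ \Lambda_i=\lambda I+\sum_{l\le i}\psi_l\psi_l^\top .$$

A state $x$ is *settled* for a function if running Algorithm 3 at all pairs $(x,a)$, for all calls that the function reads, would add no entry to any list.

**Algorithm 3: Evaluation of a call at $z$.**

Set $\sigma_0(z)=1$. For $t=0,\dots,T$, do the following.

1. Put $\psi=\phi(z)/\sigma_t(z)$. If list $t$ does not cover $\psi$, repeat the following until a batch is accepted.
   - Draw a batch of $N$ states from $P(\cdot|z)$.
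   - If all of them are settled for $f$, *accept* the batch. Append $z$ to the list, with the batch means of $g$ and $g^2$.
   - Otherwise, choose an unsettled state of the batch. Evaluate there, for all actions, every call that $f$ reads. Discard the batch.
2. Let $i$ be the length of the **shortest** prefix of list $t$ that covers $\psi$. For $k=1,2$, set
$$m_t^{(k)}(z)=\Big[\phi(z)^\top\Lambda_i^{-1}\sum_{l\le i}\psi_l\,\frac{y_l^{(k)}}{\sigma_t(z_l)}\Big]_0^1 .$$
3. Set $\sigma_{t+1}(z)^2=\big[m_t^{(2)}(z)-m_t^{(1)}(z)^2+3\alpha\sigma_t(z)\big]_{\alpha^2}^1$.

Return $q^\pm(z)=\gamma u\,\big(m_T^{(1)}(z)\pm\alpha\sigma_T(z)\big)$.

Step 2 is well defined, because a list covers each of its own vectors. The recursion in step 1 involves only earlier calls. Before any other evaluation, we compute the scalars $c$ in phase order by evaluating $U$ at $x_0$.

Lists only grow, and step 2 uses the shortest covering prefix. Hence a settled state stays settled, and its value never changes.

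For the analysis, we follow the actual run by a *completion*, which evaluates every call at every pair. After it, all functions of Algorithm 2 are defined everywhere and satisfy its equations.

**Proposition 3.** Let Assumption 1 hold. Consider any finite, adaptively chosen sequence of evaluations, followed by the completion. The number of samples drawn by Algorithm 3 is at most $O(\nu TM^2\iota)$ times the total weight of the calls. With probability at least $1-\delta$, all calls are accurate.

The proof is in Appendix C.

### 4.2 Sample Complexity

Our main result combines Theorem 2 with Proposition 3.

**Theorem 4.** Let Assumption 1 hold, and let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. In each setting below, a planner using at most

$$\tilde O\Big(\frac{d^2(B+\varepsilon)H^2}{\varepsilon^2}\Big)\ \le\ \tilde O\Big(\frac{d^2H^3}{\varepsilon^2}\Big)$$

samples returns a stationary deterministic policy $\hat\pi$ with the stated guarantee, with probability at least $1-\delta$.

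- **(a)** With a generative model, $V^{\hat\pi}(x)\ge V^*(x)-\varepsilon$ for all $x$.
- **(b)** With local access, $V^{\hat\pi}(x_0)\ge V^*(x_0)-\varepsilon$. The number of arithmetic operations is $\tilde O(d^2|\mathcal A|)$ times the sample bound. Computing $\hat\pi(x)$ takes $\tilde O(d^2|\mathcal A|)$ operations and no samples.

The proof is in Appendix D.

### 4.3 Long Horizons and Average Reward

The usual reduction from average reward requires discounted accuracy of order $B\ge1$. This lies outside the range $\varepsilon\le1/H$, but within that of Theorem 4.

**Corollary 5.** Let Assumption 1 hold, with a generative model. Each statement below holds with probability at least $1-\delta$.

- **(a)** For every $\varepsilon\in(0,H]$, an $\varepsilon$-optimal discounted policy can be found with $\tilde O(d^2BH^2/\varepsilon^2)$ samples.
- **(b)** Suppose that $\rho+h=\max_a(r+Ph)$ for a constant $\rho$ and a function $h$, as in any weakly communicating MDP. Let $B\ge\max\{1,\operatorname{sp}(h)\}$ be known. For every $\varepsilon\in(0,1]$, a policy with average reward at least $\rho-\varepsilon$ from every state can be found with $\tilde O(d^2B/\varepsilon^2)$ samples.

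The proof is in Appendix E.

## 5. Lower Bound

For $B=H$, the order of the next bound is due to Weisz et al. (2022). We adapt the standard construction to record the dependence on the span.

**Theorem 6.** Let $d\ge3$, $4\le B\le H$ and $\varepsilon\le H/180$. Suppose that a planner makes at most $n$ generative-model queries. Suppose also that, on every MDP satisfying Assumption 1 with $R=2$ and $\operatorname{sp}(V^*)\le B$, it returns with probability at least $3/4$ a stationary policy that is $\varepsilon$-optimal at $x_0$. Then

$$n\ge10^{-6}(d-2)^2BH^2/\varepsilon^2 .$$

For average reward, with bias span at most $B$, $B\ge4$ and $\varepsilon\le1/180$, the bound is $n\ge10^{-6}(d-2)^2B/\varepsilon^2$.

The proof is in Appendix F.

## 6. Related Work

The closest result is that of Kitamura et al. (2023). They combine mirror descent value iteration with a variance-weighted optimal design, and obtain the minimax rate for $\varepsilon\le1/H$ with a non-stationary policy. The tabular analysis on which they build has a similar restriction (Kozuno et al., 2022). We take the variance-weighted design from them. Estimating a variance by two regressions appears in Zhou, Gu and Szepesvári (2021). Yang and Wang (2019) and Wang, Yan and Fan (2021) obtain cubic dependence on $H$ under an anchor assumption, which we do not make.

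Yin et al. (2022) and Weisz et al. (2022) plan with local access under the weaker assumption that all action-value functions of policies are nearly linear. Their bounds have larger powers of $H$. Our growing lists and the completion follow the core sets and virtual algorithm of the former. Freezing a value once its state is covered is in the spirit of the latter.

Inequality (2) is a pointwise form of the total-variance argument of Lattimore and Hutter (2012) and Azar et al. (2013). Recentring and monotone policy certificates come from Sidford et al. (2018). Bounded increments with recursive estimation come from Jin et al. (2024), and our tree of estimates resembles nested variance reduction (Zhou, Xu and Gu, 2018). The reduction behind Corollary 5 follows Wang, Wang and Yang (2022) and Zurek and Chen (2024).

For tabular MDPs, recent preprints give optimal model-free methods at every accuracy and for average reward (arXiv:2612.20059; Zurek and Chen, 2026b). Zurek and Chen (2026a) obtain rates that are sharp up to constants by bracketing Bellman residuals. We claim nothing new for the tabular case, and we have not compared our recursion in detail with their constructions. Their bounds scale with $|\mathcal X||\mathcal A|$.

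## 7. Discussion and Future Work

The minimax rate for planning in linear MDPs holds across the whole accuracy range, and it is attained in polynomial time with local access.

Several questions remain. We have not optimized the constants or the logarithmic factors. The lower bound uses $2^{d-2}$ actions, so a better dependence on $d$ may be possible with few actions. The span-dependent results require a known $B$, and Corollary 5 requires a generative model. Finally, we use the linearity of $Pf$ for nonlinear transforms of value functions, so the argument does not cover models in which only the action values are linear.

## Appendix A. Proof of Proposition 1

For $j\le J$ we have $\kappa\le1/300$, $0.98\le\tau_j\le1$ and $\theta_j\le4$.

**Ranges.** The bounds on $W$ and $L$ hold by construction. The map $t\mapsto t-\kappa t^2/(4u)$ is increasing and $1$-Lipschitz from $[0,2u]$ onto $[0,u_{j+1}]$. Hence $0\le\tilde F\le u_{j+1}\le 2u$.

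Since $0\le\Psi/(1-\kappa)\le\kappa u$, we have $0\le G\le3.1u$. Therefore

$$G\le\tilde G\le3.2u\le2u_{j+1}.$$

The map from $G$ to $\tilde G$ is $(1+\kappa)$-Lipschitz. Consequently,

$$\operatorname{Var}\tilde F\le\operatorname{Var}F,\qquad \operatorname{Var}\tilde G\le2\operatorname{Var}G. \tag{5}$$

We prove the three claims by induction. For $j=0$ we have $|DW|\le1$. If $W(x)=0$, then $s(x,\cdot)\ge2$, which gives claim 1. If $L(x)=1$, then $s(x,\pi(x))<2$, which gives claim 2. Claim 3 holds because $W=L$.

For the step from $j$ to $j+1$, we **(i)** bound the estimated slack, **(ii)** derive inequalities for $F$ and $G$, and **(iii)** transfer them to $W$ and $L$.

**(i) The estimated slack.** Let $s_1=s-DW_1$. Where $W_1<u$, the induction hypothesis gives $s_1\ge\tau_j$. Where $W_1=u$, (1) gives $DW_1\le0$. Thus $s_1\ge0$ everywhere.

Since $q_1^+\ge\gamma PW_1$, it follows that $\hat s\le s_1$. Also $-DW_1=s_1-s\le s_1$. By (4) and (2),

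$$q_1^+-\gamma PW_1\le D\Psi-\kappa\frac{W_1}{u}DW_1+\kappa\le D\Psi+\kappa s_1+\kappa .$$

We conclude that

$$(1-\kappa)s_1-D\Psi-\kappa\ \le\ \hat s\ \le\ s_1. \tag{6}$$

**(ii) The functions $F$ and $G$.** We first show that

$$F(x)<2u\quad\Longrightarrow\quad DF(x,a)\le s(x,a)-\tau_j\ \text{ for all }a. \tag{7}$$

Note that $s-DF=s_1-DW_2$. If $W_2(x)<u$, this is at least $\hat s-DW_2\ge\tau_j$. Otherwise $W_2(x)=u$ and $W_1(x)<u$, so it is at least $s_1\ge\tau_j$.

Next we show that

$$G(x)>0\quad\Longrightarrow\quad DG(x,a)\ge s(x,a)-\theta_j-6\kappa\ \text{ for some }a. \tag{8}$$

If $G(x)=L_1(x)$, take $a=\pi_1(x)$ and use (1).

Otherwise $G(x)=G'(x)>L_1(x)$. This forces $L_2(x)>0$, because $L_2(x)=0$ would give $G'(x)\le W_1(x)-e_j\le L_1(x)$. At $a=\pi_2(x)$ we therefore have $DL_2\ge\hat s-\theta_j$. By (6),

$$D(L_2+\Psi)\ge(1-\kappa)s_1-\theta_j-\kappa .$$

Subtracting a nonnegative constant from a function cannot decrease its drift. Hence, at this pair,

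$$DG\ge DG'\ge DW_1+s_1-\frac{\theta_j+\kappa}{1-\kappa}\ge s-\theta_j-6\kappa .$$

**(iii) The returned functions.** Suppose that $F(x)<2u$. By (4), (5), (2) and (7), for every action,

$$
\begin{aligned}
q_2^+-\tilde F&\le D\tilde F+\frac{\kappa}{4u}\gamma^2\operatorname{Var}F+\kappa
\le\Big(1-\frac{\kappa F}{2u}\Big)DF+\kappa\\
&\le s-(1-\kappa)\tau_j+\kappa\le s-\tau_{j+1}.
\end{aligned}
$$

The third inequality uses $s\ge0$. Thus $W(x)\le\tilde F(x)$. This also holds when $F(x)=2u$, since then $\tilde F(x)=u_{j+1}$.

So $W\le\tilde F$ everywhere. Wherever $W<u_{j+1}$, every action satisfies

$$W\ge\tau_{j+1}-s+q_2^+\ge\tau_{j+1}-s+\gamma P\tilde F\ge\tau_{j+1}-s+\gamma PW.$$

This is claim 1.

Now suppose that $G(x)>0$. At the action given by (8), the same reasoning yields

$$
\begin{aligned}
q_3^--\tilde G&\ge D\tilde G-\frac{\kappa}{8u}\gamma^2\operatorname{Var}G-\kappa
\ge\Big(1+\frac{\kappa G}{4u}\Big)DG-\kappa\\
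&\ge s-(1+\kappa)(\theta_j+6\kappa)-\kappa\ge s-\theta_{j+1}.
\end{aligned}
$$

Since $\tilde G\le2u_{j+1}$, we obtain $L(x)\ge\tilde G(x)$. This is trivially true when $G(x)=0$.

So $L\ge\tilde G$ everywhere. Wherever $L>0$, the action chosen by $\pi$ satisfies

$$L\le\theta_{j+1}-s+q_3^-\le\theta_{j+1}-s+\gamma P\tilde G\le\theta_{j+1}-s+\gamma PL.$$

This is claim 2. Finally,

$$W-L\le F-G'\le W_2-L_2+e_j+\kappa u\le2e_j+\kappa2^j=e_{j+1}. \qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

The initial triple is a bracket of width $H$. We show that a phase with accurate calls turns a bracket of width $\Delta\le H$ into one of width $5\Delta/6$. We then count the calls.

**The estimated slack.** Put $s=-r-DU\ge0$. Since $V^*\le U\le V^*+\Delta$, we have $\operatorname{sp}(U)\le B+\Delta$. The projection in step 2 is therefore inactive, and $f=U-c$.

Also $c\ge-2H$, so $Df=-s-r+c/H\ge-s-3$. By (4) and (2), $q^+-\gamma Pf\le D\Psi+\kappa'(s+4)$. Hence

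$$(1-\kappa')s-D\Psi-4\kappa'\ \le\ \hat s\ \le\ s. \tag{9}$$

Since $b\le4H$, we also have $0\le\Psi/(1-\kappa')\le\Delta/100$.

**The lower function.** Where $L=0$, we have $V'\le U-\Delta\le V$, so nothing is replaced. Where $L>0$, Proposition 1 gives $\omega DL\ge\hat s-4\omega$ at the action chosen by $\pi'$. At that action, (9) implies

$$r+DV'\ge\frac{1.01\Delta}{H}-\frac{4(\omega+\kappa')}{1-\kappa'}=\frac{\Delta}{H}\Big(1.01-\frac{0.81}{1-\kappa'}\Big)\ge0 .$$

By (1), the function $\max(V,V')$ and the updated policy satisfy the second condition in (3).

**The upper function.** It follows that $V'\le V^*\le U$. Therefore $\omega L\le1.01\Delta$, that is, $L\le5.05H$.

Since $8H\le2^J<16H$, we have $e_J\le0.08H$ and $u_J\ge7.9H$. Thus $W\le L+e_J<u_J$ at every state. Claim 1 of Proposition 1 now holds on all of $\mathcal Z$, and gives

$$\omega DW\le\hat s-0.98\,\omega\le s-0.196\,\Delta/H .$$

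Hence $U_{\rm new}=U+\omega W-0.196\Delta$ satisfies $r+DU_{\rm new}\le0$.

**The width.** We have

$$U_{\rm new}-V'\le\omega(W-L)+0.814\Delta\le0.83\Delta\le5\Delta/6 .$$

After $K$ phases, the width is at most $\varepsilon$.

**Weights.** The calls in step 2 have weight $O((B+\Delta)H^2/\Delta^2)$. The widths at the start of the phases decrease geometrically and are at least $\varepsilon$. These weights therefore sum to $O((B+\varepsilon)H^2/\varepsilon^2)$.

One execution of $\mathrm{Lift}_J$ contains $2^{J-j-1}$ executions of $\mathrm{Lift}_{j+1}$. Each makes three calls of its own, of total weight $11u_j/\kappa^2$. Summing over $j$ gives $O(H)$ calls and weight $O(HJ^3)$ per phase.

**Calls read.** Suppose that $s$ reads $k$ calls. By step 7, the outputs of $\mathrm{Lift}_j(s)$ read these and at most two more. Within $\mathrm{Lift}_{j+1}(s)$, the function $\hat s$ thus reads at most $k+3$ calls, and $\tilde F,\tilde G$ read at most $k+5$. By induction, every input inside $\mathrm{Lift}_j(s)$ reads at most $k+3j+2$ calls.

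Each phase adds three calls to those read by $(U,V,\pi)$. The argument of $\mathrm{Lift}_J$ therefore reads at most $3K-2$ calls, and the bound $\nu$ follows. $\blacksquare$

## Appendix C. Proof of Proposition 3

We **(i)** count the batches, **(ii)** show that accepted batches are accurate, and **(iii)** propagate this accuracy through the regressions. Every call has $u\ge1$ and $\kappa\le1/300$, and $\alpha\le\sigma_t\le1$ always holds.

**(i) Counting.** Appending an uncovered vector at least doubles $\det\Lambda$, and every such vector has norm at most $1/\alpha$. If a list has length $m$, the trace bound on the determinant gives

$$2^{m/d}\le1+\frac{m}{d\lambda\alpha^2}\le\frac{4R^2}{\alpha^4}\Big(1+\frac md\Big)\le\frac{8R^2}{\alpha^4}\,2^{m/(2d)} .$$

Hence $m\le M$, and a call accepts at most $(T+1)M$ batches.

Each batch that a call discards adds an entry to one of at most $\nu(T+1)$ lists. So a call draws at most $(\nu+1)(T+1)M$ batches in all. Each has size $N=O(M\iota u/\kappa^2)$, which proves the sample bound.

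**(ii) Accepted batches.** The completed function $g$ can depend on the batches used to estimate its mean. The next lemma handles this dependence.

**Lemma 7.** With probability at least $1-\delta$, every entry of every list satisfies, for the completed function $g$ and for $k=1,2$,

$$|y_l^{(k)}-P(g^k)(z_l)|\le4\sqrt{\frac{\iota\operatorname{Var}g(z_l)}{N}}+\frac{2\iota}{N}.$$

*Proof.* Condition on the history just before a batch is drawn at $z$. The set $S$ of states settled for $f$ is now fixed, and so are the values of $g$ on $S$. Let $\zeta=P(\mathcal X\setminus S\,|\,z)$.

If $\zeta>\iota/N$, the batch is accepted with probability at most $e^{-\iota}$. We count such an acceptance as a failure.

If $\zeta\le\iota/N\le1/2$, then, given acceptance, the samples are independent with law $P'=P(\cdot\,|\,z,S)$. By Bernstein's inequality, except with probability $4e^{-\iota}$,

$$|y^{(k)}-P'(g^k)|\le\sqrt{2\iota\operatorname{Var}_{P'}(g^k)/N}+\iota/N\qquad(k=1,2).$$

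For *every* extension of $g$ from $S$ to a function $\mathcal X\to[0,1]$, we have

$$|P'(g^k)-P(g^k)(z)|\le\zeta,\qquad \operatorname{Var}_{P'}(g^k)\le\frac{\operatorname{Var}(g^k)(z)}{1-\zeta}\le8\operatorname{Var}g(z).$$

This applies in particular to the completed function. A union bound over the at most $n_c(\nu+1)(T+1)M$ batches, taken in chronological order, finishes the proof. $\blacksquare$

**(iii) The regressions.** We work on the event of Lemma 7. Fix a call and write $v=\operatorname{Var}g$.

**Lemma 8.** If $\sigma_t^2\ge v$ on $\mathcal Z$, then $|m_t^{(k)}-P(g^k)|\le\alpha\sigma_t$ on $\mathcal Z$, for $k=1,2$.

*Proof.* Let $\epsilon_l=\big(y_l^{(k)}-P(g^k)(z_l)\big)/\sigma_t(z_l)$. Lemma 7, the choice of $N$ and the bound $\sigma_t\ge\alpha$ give

$$|\epsilon_l|\le\frac{0.4\,\alpha}{\sqrt M}+\frac{0.02\,\alpha}{M}\le\frac{\alpha}{2\sqrt M}.$$

Fix $z$, with vector $\psi$ and shortest covering prefix of length $i$. Put $\beta_l=\psi^\top\Lambda_i^{-1}\psi_l$. Then

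$$\sum_{l\le i}\beta_l^2+\lambda\|\Lambda_i^{-1}\psi\|_2^2=\psi^\top\Lambda_i^{-1}\psi\le1 .$$

By Assumption 1, $P(g^k)=\phi^\top w$ with $\|w\|_2\le R$. Before projection, the regression error at $z$ divided by $\sigma_t(z)$ equals

$$\sum_{l\le i}\beta_l\epsilon_l-\lambda\psi^\top\Lambda_i^{-1}w .$$

By the Cauchy–Schwarz inequality, its absolute value is at most $\alpha/2+\sqrt\lambda R=\alpha$. Projection onto $[0,1]$ cannot increase the error. $\blacksquare$

We have $\sigma_0^2=1\ge v$. If $\sigma_t^2\ge v$, Lemma 8 shows that $m_t^{(2)}-(m_t^{(1)})^2$ is within $3\alpha\sigma_t$ of $v$. Therefore

$$v\le\sigma_{t+1}^2\le v+6\alpha\sigma_t ,$$

and by induction this holds in every round.

Put $\bar\sigma=\sqrt v+6\alpha$. If $\sigma_t\le C\bar\sigma$ with $C\ge1$, then

$$\sigma_{t+1}^2\le C(v+6\alpha\bar\sigma)\le C\bar\sigma^2 .$$

Starting from $C=1/\alpha$, we obtain $\sigma_T\le\alpha^{-2^{-T}}\bar\sigma\le2\bar\sigma$.

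Lemma 8 now gives $q^-\le\gamma Pf\le q^+$. Moreover,

$$q^+-q^-\le4\gamma u\alpha\sqrt v+24u\alpha^2\le\frac{\kappa u\gamma^2v}{2}+\frac{8u\alpha^2}{\kappa}+24u\alpha^2\le\frac{\kappa}{2u}\gamma^2\operatorname{Var}f+\kappa ,$$

because $u\alpha^2=\kappa^2/36$. This is (4). $\blacksquare$

## Appendix D. Proof of Theorem 4

Since $H\le H^2/\varepsilon$, Theorem 2 and Proposition 3 bound the samples drawn by Algorithm 3 by $\tilde O(d^2(B+\varepsilon)H^2/\varepsilon^2)$. They also show that the completed policy $\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$.

For part (a), evaluate $\pi$ at every state and return it.

For part (b), let $\hat\pi$ equal $\pi$ on the states currently settled for $\pi$, and a fixed action elsewhere. Put

$$\ell=\lceil H\log(2H/\varepsilon)\rceil,\qquad E=1+\nu(T+1)M,\qquad n_0=\lceil(2H/\varepsilon)\log(E/\delta)\rceil .$$

A *test* simulates $n_0$ trajectories of $\hat\pi$ from $x_0$, each of length $\ell$. If all visited states are settled, we stop and return $\hat\pi$. Otherwise we choose an unsettled visited state, evaluate there all calls that $\pi$ reads, update $\hat\pi$, and test again.

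Each failed test adds an entry to one of at most $\nu(T+1)$ lists. There are thus at most $E$ tests, using $En_0\ell=\tilde O(dH^2/\varepsilon)$ samples in total. Every actual query is made at $x_0$ or at a previously sampled state, so local access suffices.

Suppose that, at the start of a test, a trajectory meets an unsettled state with probability greater than $\varepsilon/(2H)$. The test then passes with probability at most $\delta/E$. So, with probability at least $1-\delta$, this hitting probability is at most $\varepsilon/(2H)$ for the returned policy.

Trajectories of $\hat\pi$ and of the completed policy $\pi$ can be coupled until the first unsettled state. Hence

$$V^{\hat\pi}(x_0)\ge V^\pi(x_0)-\varepsilon/2-\gamma^\ell H\ge V^*(x_0)-2\varepsilon$$

with probability at least $1-2\delta$. Halving $\varepsilon$ and $\delta$ gives the stated guarantee.

For the running time, store $\Lambda_i^{-1}$ and the regression coefficients for every prefix. This costs $O(d^2)$ operations per entry. Coverage is monotone in $i$, so binary search finds the shortest covering prefix in $O(d^2\log M)$ operations.

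Testing whether a state is settled, and evaluating a function there, requires at most $\nu(T+1)|\mathcal A|$ such searches and $O(\nu|\mathcal A|)$ further operations. This is done $O(1)$ times per sample and per phase. $\blacksquare$

## Appendix E. Proof of Corollary 5

In part (a), Theorem 4 suffices when $\varepsilon\le3B$, so assume $\varepsilon>3B$. Put $h=V^*-\min V^*$, $\rho=\min V^*/H$ and $\xi=\varepsilon/H$. In part (b), put $\gamma=1$ and $\xi=\varepsilon$, and shift $h$ so that its minimum is $0$. In both cases,

$$\rho+h=\max_a(r+\gamma Ph),\qquad 0\le h\le B .$$

Let $H'=3B/\xi$ and $\gamma'=1-1/H'<\gamma$. For discount $\gamma'$, the function $\rho H'+h$ satisfies the first condition in (3). The function $\rho H'+h-B$ satisfies the second, at the maximizing actions above. The optimal $\gamma'$-discounted value is therefore within $B$ of $\rho H'$.

Apply Theorem 4(a) with discount $\gamma'$, span bound $2B$ and accuracy $B$. This uses $\tilde O(d^2B/\xi^2)$ samples. It yields a policy $\pi$ whose $\gamma'$-discounted value $V'$ is at least $\rho H'-2B$ everywhere.

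Let $P_\pi$ and $r_\pi$ be the transition matrix and reward of $\pi$, so that $r_\pi=(I-\gamma'P_\pi)V'$. In part (a),

$$V^\pi=V'+(\gamma-\gamma')(I-\gamma P_\pi)^{-1}P_\pi V'\ge\frac{H}{H'}\min V'\ge\rho H-\frac{2\varepsilon}{3},$$

while $V^*\le\rho H+B\le\rho H+\varepsilon/3$.

In part (b), let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The average reward of $\pi$ is

$$P_\pi^\infty r_\pi=P_\pi^\infty V'/H'\ge\rho-2\varepsilon/3. \qquad\blacksquare$$

## Appendix F. Proof of Theorem 6

We use a two-state hypercube instance of the kind in Zhou, He and Gu (2021) and Weisz et al. (2022). In the discounted case put $\xi=\varepsilon/H$. For average reward put $\xi=\varepsilon$ and $\gamma=1$. Let $k=d-2$, $p=1/B$ and $\eta=90\xi\le1/2$.

**The instance.** The states are $x_0=0$ and $1$, the reward equals the state, and $\mathcal A=\{\pm1\}^k$. State $1$ moves to $0$ with probability $p$. State $0$ moves to $1$ with probability

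$$q(a)=p\,\big(1+\eta\langle a,y\rangle/k\big),$$

where $y\in\{\pm1\}^k$ is unknown. Assumption 1 holds with $R=2$ and

$$\phi(0,a)=(1,0,a/\sqrt k)/\sqrt2,\qquad \phi(1,a)=(0,1,0).$$

Put $c=1-\gamma+\gamma p\in[p,2p]$. Consider a stationary policy that leaves state $0$ with probability $q$. Its value (or bias) has span $1/(c+\gamma q)\le B$. Its value at $0$ divided by $H$ (or its average reward) equals $\gamma q/(c+\gamma q)$.

Since $\gamma\ge3/4$, the derivative of this expression is at least $1/(17p)$ on $[p/2,3p/2]$.

Let $\bar a$ be the mean action of the returned policy at state $0$, and put $\chi=\frac1k\sum_i(1-\bar a_iy_i)/2$. The policy's transition probability falls short of the optimal one by $2p\eta\chi$. Its normalized loss is therefore at least $2\eta\chi/17\ge10\xi\chi$. Success implies $\chi\le0.1$, so $\mathbb E_y\chi\le0.35$ for every $y$.

**The information bound.** Flipping one coordinate of $y$ changes each $q(a)$ by $2p\eta/k$. Since $q(1-q)\ge p/4$, one query contributes Kullback–Leibler divergence at most $16p\eta^2/k^2$.

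By the chain rule and Pinsker's inequality, the laws of the two transcripts are within total variation distance $t=\sqrt{8np}\,\eta/k$. Pairing the vectors $y$ that differ in coordinate $i$, and averaging over $y$ and $i$, gives $\mathbb E\chi\ge(1-t)/2$.

Thus $t\ge0.3$, which gives $n\ge10^{-6}k^2B/\xi^2$. $\blacksquare$
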